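# Exact control of the mean shape in the stochastic Kuramoto–Sivashinsky equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which mean shapes can be imposed on the one-dimensional periodic stochastic Kuramoto–Sivashinsky equation by bounded feedback acting on finitely many Fourier modes. Take any domain size and space-time white noise of any nonzero strength, with the spatial average removed. The long-time means obtainable with the two actuators $\cos x$ and $\sin x$ are then exactly the zero-average functions in the Sobolev space $H^9$. Every such shape, together with any sufficiently large roughness about it, is approached exponentially fast from every initial condition. The state feedback that achieves this is bounded, time-independent and Borel measurable, but it is not explicit. The result holds for both the Burgers and the KPZ nonlinearity, and the space becomes $H^{9+\gamma}$ for noise with Fourier amplitudes $|k|^{-\gamma}$, $\gamma\ge0$. For the Burgers nonlinearity we also find the sharp large-$k$ asymptotics of the largest mean ripple of wavenumber $k$ that a force of given size can sustain, and we show that one smooth zero-average actuator cannot produce all the shapes.

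## 1. Introduction

The stochastic Kuramoto–Sivashinsky (sKS) equation models interfaces that are unstable at long wavelengths, smoothed at short ones and driven by noise. Ion-sputtered surfaces are a standard example [5]. Work on its control has mostly aimed at the surface roughness [10, 15]. Gomes, Kalliadasis, Papageorgiou, Pavliotis and Pradas [10, §4.3.2] added a second aim. They used periodic controls, meaning forces in finitely many Fourier modes, to make the surface fluctuate about a given shape, and they measured roughness as the distance from that shape. Their shapes are steady states of the deterministic equation, every unstable mode is actuated, and the evidence is numerical. This raises a question: *about which shapes can the surface be made to fluctuate?*

We answer this question for bounded feedback. With white noise and the actuators $\cos x$ and $\sin x$, the possible mean shapes are precisely the zero-average functions with nine square-integrable derivatives. Two scalar inputs thus fix infinitely many Fourier coefficients exactly, however many modes are unstable. Further smooth actuators add no shapes.

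The mechanism is a rectification of the noise. A feedback force $f$ can be correlated with short-wave fluctuations of the surface $u$ on which it does not act. The nonlinearity turns this correlation into a mean profile $\bar u$, according to

$$\nu^2\partial_x^7\bar u=-\mathbb E[fu]+\text{smoother terms}.$$

For white noise, $\mathbb E[fu]$ always lies in $H^2$, and its high modes can be chosen with enough freedom to fill that space. This gives the exponent $9=7+2$. The result fails without noise, and it fails without feedback (Remark 1).

Several neighbouring results are known. Finitely many actuators stabilize steady states, travelling waves and general trajectories of the deterministic equation [11, 17]. For arbitrary targets, the method of Agrachev and Sarychev [1] gives *approximate* controllability by a few Fourier modes. It was applied to the Burgers equation in [18] and to the KS equation by Gao [8], which is the closest earlier result. For fluid equations the method also gives approximate tracking in a time-integrated sense [16] and exact control of finite-dimensional projections [1, 9]. Exact control of the whole state in a Sobolev space is prevented by parabolic smoothing, and fails even for the Euler equations [19]. To our knowledge, the set of attainable stationary means has not been identified before for a nonlinear equation of this kind.

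Our proof uses the oscillating controls of [1], the moving background function of [4, 12], and the comparison with a linear equation by Girsanov's theorem, as in [7]. It also uses the principle that a controlled process can be mimicked by a Markov one [2, 3, 13]. The new ingredients are the relation displayed above and its use to pass from approximate to exact control.

Section 2 introduces the equation and states the results. Section 3 reduces the design of a feedback to the construction of a stationary process. Section 4 treats periodic controls, Section 5 treats a single actuator, and Section 6 concludes.

## 2. The stochastic Kuramoto–Sivashinsky equation

On $\mathbb T=\mathbb R/2\pi\mathbb Z$ consider the controlled equation with Burgers nonlinearity,

$$u_t=-\nu u_{xxxx}-u_{xx}-uu_x+\sigma\xi+f,\qquad \nu,\sigma>0, \tag{1}$$

where

$$\xi=\sum_{k\ne0}|k|^{-\gamma}\dot W_k(t)e^{ikx},\qquad\gamma\ge-1. \tag{2}$$

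The $W_k$, $k\ge1$, are independent complex Brownian motions with $\mathbb E|W_k(t)|^2=t$, and $W_{-k}=\overline{W_k}$. White noise corresponds to $\gamma=0$.

We write $(u,v)=\frac1{2\pi}\int uv\,dx$, with norm $\|\cdot\|$, and denote Fourier coefficients by $u_k$. With $\langle k\rangle=\max(1,|k|)$, the norm $\|u\|_s^2=\sum\langle k\rangle^{2s}|u_k|^2$ defines the Sobolev space $H^s$ and the sequence space $\ell^2_s$. The real zero-average elements of $H^s$ form $\dot H^s$, and the state space is $H=\dot H^0$.

The control $f$ is a progressively measurable process with values in a finite-dimensional space $\mathcal B$ of smooth zero-average functions. Periodic controls correspond to

$$\mathcal B_l=\operatorname{span}\{\cos nx,\ \sin nx:\ 1\le n\le l\}.$$

Let $P_l$ be the orthogonal projection onto $\mathcal B_l$, and $Q_l$ the projection onto the modes $|k|>l$. A *bounded feedback* is a control $f(t)=F(u(t))$ with $F:H\to\mathcal B$ bounded and Borel. Solutions are weak in the probabilistic sense. Constants may depend on $\nu,\sigma,\gamma$ and $\mathcal B$.

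The equation with KPZ nonlinearity is

$$h_t=-\nu h_{xxxx}-h_{xx}+\tfrac12h_x^2+\sigma\xi+f,\qquad\gamma\ge0. \tag{3}$$

The slope $u=-h_x$ solves (1) with $\gamma-1$ in place of $\gamma$ and with control $-f_x$.

### 2.1. Mean shape and surface roughness

A *stationary regime* is a solution of (1) for $t\ge0$ such that $(u(t),f(t))$ is strictly stationary and $\|u(0)\|+\|f(0)\|$ has moments of all orders. The control may have memory and may use extra randomness. The regime is *$a$-bounded* if $\|f\|\le a$, and *bounded* if this holds for some $a$. Its *mean shape* is $\bar u=\mathbb Eu(t)$. Following [10], its squared *roughness* is $\mathbb E\|u(t)-\bar u\|^2$.

**Theorem 1.** *Let $\nu,\sigma>0$ and $\gamma\ge-1$.*

*(a) For every $\mathcal B$, the mean shape of every stationary regime belongs to $\dot H^{9+\gamma}$.*

*(b) For every $\bar u\in\dot H^{9+\gamma}$ there is $r_*<\infty$ with the following property. For each $r_d>r_*$ there are a bounded feedback $F:H\to\mathcal B_1$ and constants $C,c>0$ such that, for every initial condition $\phi\in H$ and all $t\ge0$,*

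$$\|\mathbb Eu(t)-\bar u\|+\Big|\mathbb E\|u(t)-\bar u\|^2-r_d^2\Big|\le C(1+\|\phi\|^2)e^{-ct}. \tag{4}$$

*For $\gamma\ge0$ both statements also hold for (3), with the same space $\dot H^{9+\gamma}$. In that case the state is the slope, and shape and roughness refer to $h$ minus its spatial average.*

Every bounded feedback drives the system to a stationary regime (Section 3.3). Hence the limiting mean shapes under bounded feedback form exactly $\dot H^{9+\gamma}$ whenever $\mathcal B\supset\mathcal B_1$.

The next result gives the largest mean ripple that a force of given size can sustain.

**Theorem 2.** *Let $\mathcal B=\mathcal B_l$ and $a>0$. Let $U_k(a)$ be the supremum of $|\bar u_k|$ over all $a$-bounded stationary regimes of (1). Then*

$$\lim_{k\to\infty}k^{9+\gamma}U_k(a)=\frac{\Gamma(l+\frac12)}{\Gamma(l)}\,\frac{a\sigma}{\sqrt2\,\nu^{5/2}}.$$

*The feedback $F(u)=aP_l(u\cos kx)/\|P_l(u\cos kx)\|$, with $0/0=0$, attains this asymptotic value.*

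Finally, the number of actuators in Theorem 1 is minimal.

**Theorem 3.** *Suppose that the functions in $\mathcal B$ have a common zero, as they do when $\dim\mathcal B=1$. Then the mean shapes of the stationary regimes of (1) lie in a proper linear subspace of $\dot H^{9+\gamma}$.*

## 3. Feedback control methodology

The method has two steps. We first build a stationary regime with the required statistics by choosing at random among simpler regimes. Such a mixture need not be ergodic. We then replace it by a single feedback which has the same one-time law and attracts every initial condition. This section gives the basic estimates and justifies the second step.

### 3.1. Splitting the equation

Put $\alpha=1+1/\nu$ and

$$M=\nu\partial_x^4+\partial_x^2+\alpha,\qquad\mathcal N(u)=\alpha u-uu_x.$$

The eigenvalues of $M$ are $\lambda_k=\nu k^4-k^2+\alpha\ge1+\nu k^4/2$. As in [6, 10], we write $u=w+v$, where

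$$w_t=-Mw+\sigma\xi,\qquad w(0)=0.$$

The Gaussian process $w$ is continuous on $[0,1]\times\mathbb T$, and continuous in time with values in $H^s$ for every $s<\gamma+3/2$. The corresponding supremum norms have Gaussian tails by Fernique's theorem. The remainder solves

$$v_t=-Mv+\mathcal N(v+z)+g \tag{5}$$

with $z=w$ and $g=f$.

More generally, let $z$ be continuous with zero average, let $g\in L^2(0,1;\dot H^{-1})$, and put $\omega=\sup|z|$. For every $\varepsilon>0$,

$$|(zv,v_x)|\le\omega\|v\|^{3/2}\|v\|_2^{1/2}\le\varepsilon\|v\|_2^2+C_\varepsilon\omega^{4/3}\|v\|^2. \tag{6}$$

Testing (5) with $v$ therefore gives

$$\sup_{t\le1}\|v\|^2+\int_0^1\|v\|_2^2\,dt\le Ce^{C\omega^{4/3}}\Big(1+\omega^4+\|v(0)\|^2+\int_0^1\|g\|_{-1}^2dt\Big). \tag{7}$$

The usual Galerkin argument yields a unique solution in $C([0,1];H)\cap L^2(0,1;H^2)$; compare [6]. This defines solutions of (1) path by path. Since $4/3<2$, the exponential in (7) has all moments when $z-w$ is bounded by a constant.

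**Lemma 1.** *Let $v^n$ solve (5) with data $v^n(0),z^n,g^n$. Suppose that $v^n(0)\to v(0)$ in $H$ and that $g^n\rightharpoonup g$ in $L^2(0,1;H^{-1})$. Suppose also that the $z^n$ are uniformly bounded, that $z$ is continuous, and that*

$$z^n\rightharpoonup z,\qquad(z^n)^2\rightharpoonup z^2+\rho\qquad\text{in }L^2((0,1)\times\mathbb T).$$

*Then $v^n\to v$ in $C([0,1];H)$, where $v$ solves (5) with data $v(0)$, $z$, $g-\frac12\rho_x$.*

*Proof.* The difference $d=v^n-v$ satisfies

$$d_t=-Md+\alpha d-dd_x-\big(d(v+z^n)\big)_x+e^n,$$

where

$$e^n=\alpha(z^n-z)+g^n-g-\tfrac12\partial_x\big[2v(z^n-z)+(z^n)^2-z^2-\rho\big].$$

By hypothesis $e^n\rightharpoonup0$ in $L^2H^{-1}$. By (7) and the equation, the differences are bounded in $L^2H^2$ and their time derivatives are bounded in $L^2H^{-2}$. They are therefore precompact in $L^2H^1$, by the Aubin–Lions lemma. Hence $\int_0^t(e^n,d)\,ds\to0$ uniformly in $t$.

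Moreover $|(d(v+z^n),d_x)|\le C\|d\|\|d\|_2$. Testing with $d$ gives $\|d(t)\|^2\le o(1)+C\int_0^t\|d\|^2ds$, and Gronwall's lemma concludes the proof. ∎

### 3.2. Moment bounds

**Lemma 2.** *(a) For $p\ge1$ and $a\ge0$ there is $C$ such that every solution with $\|f\|\le a$ satisfies*

$$\mathbb E\big[\|u(1)\|^{2p}\mid\mathcal F_0\big]\le\tfrac12\|u(0)\|^{2p}+C,\qquad\mathbb E\Big[\sup_{t\le1}\|u(t)\|^{2p}\Bigm|\mathcal F_0\Big]\le C(1+\|u(0)\|^{2p}).$$

*(b) Let $0\le s<\gamma+3/2$ and $p\ge1$. Every solution with $f\in L^2(0,1;\mathcal B)$ is continuous in $H^s$ on $[\frac12,1]$, and for some $C$ and $p'$,*

$$\mathbb E\sup_{1/2\le t\le1}\|u(t)\|_s^p\le C\big(1+\mathbb E\|u(0)\|^{p'}+\mathbb E\|f\|_{L^2(0,1;H)}^{p'}\big).$$

*Proof.* (a) The second bound follows from (7), because $w$ is independent of $\mathcal F_0$. For the first we use a moving background function [4, 12].

Let $\Lambda\ge1$. Take a smooth $b\ge0$ supported in $[-1/\Lambda,1/\Lambda]$ with $(b,1)=1$, and let $\psi$ be the zero-average function with $\psi'=\Lambda(1-b)$. A superscript $\theta$ denotes translation by $\theta$. Set $y=v-\psi^{\theta(t)}$, where $\theta$ solves the Lipschitz equation

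$$\dot\theta=(b^\theta,v-\psi^\theta),\qquad\theta(0)=0.$$

Then

$$\begin{aligned}\tfrac12\tfrac d{dt}\|y\|^2={}&-\nu\|y_{xx}\|^2+\|y_x\|^2-\tfrac12(\psi_x^\theta,y^2)+\dot\theta(\psi_x^\theta,y)+(wy,y_x)\\&+\tfrac12\big((\psi^\theta+w)^2,y_x\big)+(\alpha w+f-\nu\psi^\theta_{xxxx}-\psi^\theta_{xx},y).\end{aligned}$$

Bounding the oscillation of $y$ on the support of $b^\theta$ gives

$$(b^\theta,y^2)\le(b^\theta,y)^2+4\pi\Lambda^{-1}\|y_x\|^2.$$

Also $\dot\theta(\psi_x^\theta,y)=-\Lambda(b^\theta,y)^2$, since $y$ has zero average. The third and fourth terms on the right thus sum to at most $-\frac\Lambda2\|y\|^2+2\pi\|y_x\|^2$. By (6) and interpolation,

$$\tfrac d{dt}\|y\|^2\le\big(-\Lambda+C_0+C_0\omega^{4/3}\big)\|y\|^2+C_\Lambda(1+\omega^4+a^2).$$

Here $\omega=\sup|w|$, and $C_0$ does not depend on $\Lambda$. Apply Gronwall's lemma, take the conditional $p$-th moment, and choose $\Lambda$ large.

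(b) For $r\ge0$ we have $\|u^2\|_{r-1}\le C\|u\|_r^2$, and so $\|\mathcal N(u)\|_{r-2}\le C(1+\|u\|_r^2)$. The norm of $e^{-tM}:H^{r-2}\to H^{r+1}$ is at most $Ct^{-3/4}$. Suppose that $u$ is bounded in $H^r$ on $[t_0,1]$, and let $t_1>t_0$. By Duhamel's formula, $v$ is continuous in $H^{r+1}$ on $[t_1,1]$, with

$$\sup_{[t_1,1]}\|v\|_{r+1}\le C\Big(1+\|v(t_0)\|+\sup_{[t_0,1]}\|u\|_r^2+\|f\|_{L^2(0,1;H)}\Big).$$

Thus $u=v+w$ is continuous in $H^{\min(r+1,s)}$ on $[t_1,1]$. Start from $r=0$ using (7), and iterate finitely many times. ∎

We will also use the standard product estimate $\|u^2\|_{s-1/3}\le C\|u\|_s^2$ for $s\ge1/3$. It gives

$$\|\mathcal N(u)\|_\gamma\le C\big(1+\|u\|^2_{\gamma+4/3}\big). \tag{8}$$

In a stationary regime we evaluate all one-time statistics at $t=1$ and omit the time. The coefficients $w_k$, $k\ge1$, are then independent circular complex Gaussians with variances

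$$S_k=\frac{\sigma^2|k|^{-2\gamma}(1-e^{-2\lambda_k})}{2\lambda_k}\sim\frac{\sigma^2}{2\nu}|k|^{-4-2\gamma}. \tag{9}$$

**Lemma 3.** *In every stationary regime, $\|u\|_s$ has all moments for $s<\gamma+3/2$, and $\mathbb E\|v\|^2_{\gamma+4}\le C$. For every square-integrable scalar random variable $X$,*

$$\|\mathbb E[Xw]\|_{\gamma+2}+\|\mathbb E[Xv]\|_{\gamma+4}\le C(\mathbb E|X|^2)^{1/2}. \tag{10}$$

*For each $a$, these bounds are uniform over $a$-bounded regimes.*

*Proof.* The moments are finite by Lemma 2(b). They are uniform over $a$-bounded regimes because Lemma 2(a) and stationarity give $\mathbb E\|u\|^{2p}\le2C$. Duhamel's formula and stationarity give

$$\|v_k\|_{L^2(\Omega)}\le e^{-\lambda_k}\|u_k\|_{L^2(\Omega)}+\lambda_k^{-1}\|(\mathcal N(u)+f)_k\|_{L^2(\Omega)}.$$

With (8), this bounds $\mathbb E\|v\|_{\gamma+4}^2$ and hence the second term of (10). The variables $w_k/\sqrt{S_k}$, $k\ne0$, are orthonormal in $L^2(\Omega)$. Bessel's inequality and (9) therefore bound the first term. ∎

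### 3.3. Convergence to a stationary state

We use the following form of Harris' theorem. Let $\mathcal P$ be a Markov kernel, and let $V\ge0$ satisfy $\mathcal PV\le\frac12V+C$. Suppose that for each sublevel set of $V$ there is $c>0$ such that

$$|\mathcal P(\phi,A)-\mathcal P(\phi',A)|\le1-c$$

for all $\phi,\phi'$ in that set and all measurable $A$. Then $\mathcal P$ has a unique invariant probability measure $\mu$, and $\mu(V)<\infty$. Moreover, for some $C',c'>0$,

$$|\mathcal P^n\Psi-\mu(\Psi)|\le C'e^{-c'n}(1+V)\qquad\text{whenever }|\Psi|\le1+V. \tag{11}$$

This is [14, Theorems 1.2 and 3.2]. The proof there uses its minorization hypothesis for one pair $\phi,\phi'$ at a time, so the stated condition suffices.

**Lemma 4.** *Let $T\in\{1,2\}$ and $a\ge0$. Let $\mathcal P$ be a Markov kernel on $H$ such that each $\mathcal P(\phi,\cdot)$ is the law of $u(T)$ for a solution with $u(0)=\phi$ and $\|f\|\le a$. Then $\mathcal P$ has a unique invariant probability measure. This measure has all moments, and (11) holds with $V=\|\cdot\|^2$.*

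*Proof.* Lemma 2(a) gives the drift condition for each $V=\|\cdot\|^{2p}$. Let $\mu_w$ be the law of $w(\frac12)$. It suffices to prove that

$$\|\phi\|\le R,\quad\mu_w(A)\ge\tfrac12\quad\Longrightarrow\quad\mathcal P(\phi,A)\ge c(R)>0, \tag{12}$$

since this applies either to a given set or to its complement.

Put $s=\gamma+4/3$. By Lemma 2 there is $R'$ such that $y=u(T-\frac12)$ satisfies $\|y\|_s\le R'$ with probability at least $\frac12$. Condition on $\mathcal F_{T-1/2}$ and work on this event.

Consider the linear process $z(t)=e^{-tM}y+w(t)$, $0\le t\le\frac12$, with a fresh copy of $w$. The shift $e^{-M/2}y$ has bounded Cameron–Martin norm for $\mu_w$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\mathbb P(z(\frac12)\in A)\ge2\delta$, where $\delta>0$ depends only on $R'$. Choose $R''$ so that $\mathbb P(\sup\|z\|_s\ge R'')\le\delta$ for all such $y$.

By (8), the drift $\mathcal N(u)+f$ is bounded in $H^\gamma$ until $\|u\|_s$ reaches $R''$. Girsanov's theorem removes this stopped drift on $[T-\frac12,T]$, with a density whose second moment is bounded by a constant $C$. Under the new measure, $u$ agrees with a copy of $z$ up to the stopping time. So $\{u(T)\in A\}$ has new probability at least $\delta$, and original conditional probability at least $\delta^2/C$. This proves (12). ∎

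For a bounded feedback $F$, Girsanov's theorem relates the closed loop to the uncontrolled equation, which is pathwise well posed. The closed loop therefore has a solution that is unique in law and Markov. Lemma 4 gives a unique invariant measure $\mu_F$ for its time-one kernel. By uniqueness, $\mu_F$ is invariant at all times, so it defines a stationary regime. The second bound in Lemma 2(a) extends (11) to non-integer times.

### 3.4. Replacing a stationary regime by a feedback

The next lemma is a version of the mimicking principle [2, 13]. Its proof adapts the concatenation argument of Brunick and Shreve [3].

**Lemma 5.** *Let $(u,f)$ be an $a$-bounded stationary regime, and let $\mu$ be the law of $u(0)$. Choose a Borel map $F$ with $\|F\|\le a$ and $F(u(0))=\mathbb E[f(0)\mid u(0)]$. Then $\mu_F=\mu$.*

*Proof.* The process $e=f-F(u)$ is bounded, measurable and stationary. Hence

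$$\mathbb E\|e(s)-e(0)\|=\mathbb E\int_0^1\|e(t+s)-e(t)\|\,dt\to0\qquad(s\to0).$$

Let $\varepsilon(\tau)$ be the supremum of this quantity over $s\le\tau$.

For $\tau=1/n$, construct $(u^n,f^n,W^n)$ on $[0,1]$ as follows. Start with $u^n(0)\sim\mu$. Given the past up to time $j\tau$, draw the state, control and noise increments on the next block of length $\tau$ from their original law on $[0,\tau]$, conditioned on $u(0)=u^n(j\tau)$.

By induction each block has the law of the original block. Thus $u^n$ solves (1), and $u^n(t)\sim\mu$ for all $t$. The process $W^n$ is a Wiener process with increments independent of the past, because this holds for the original noise conditionally on $u(0)$.

Let $Y^n(t)=\int_0^t(f^n-F(u^n))\,ds$. Each block increment of $Y^n$ has norm at most $2a\tau$. Since $\mathbb E[e(0)\mid u(0)]=0$, its conditional mean given the past has expected norm at most $\tau\varepsilon(\tau)$. Separating the martingale part gives

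$$\mathbb E\|Y^n(t)\|\le\varepsilon(\tau)+2a\sqrt\tau+2a\tau\to0. \tag{13}$$

Let $w^n$ be the linear process driven by $W^n$. The law of $(u^n(0),W^n,w^n)$ does not depend on $n$, and $f^n$ lies in a weakly compact, weakly metrizable ball of $L^2(0,1;\mathcal B)$. By Skorokhod's theorem we may assume that these data converge almost surely along a subsequence. By Lemma 1, $u^n$ converges in $C([0,1];H)$ to the solution $u^*$ with the limiting control $f^*$. Independence of the noise increments from the past is preserved in the limit, and $u^*(t)\sim\mu$.

All the one-time laws equal $\mu$. Approximating $F$ in $L^1(\mu)$ by bounded continuous maps therefore gives

$$\mathbb E\int_0^1\|F(u^n)-F(u^*)\|\,dt\to0.$$

By (13), $f^*=F(u^*)$ almost everywhere. So $u^*$ solves the closed loop and has law $\mu$ at times $0$ and $1$. It follows that $\mu=\mu_F$. ∎

Two operations preserve the class of $a$-bounded stationary regimes. We may select one of countably many regimes at random at time zero, which averages their one-time laws. If $\mathcal B=\mathcal B_l$, we may also translate a regime in space by an independent random angle. In both cases the moments stay finite, by the uniformity in Lemma 3.

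## 4. Periodic controls

### 4.1. Derivation of the equation for the mean shape

This subsection applies to any $\mathcal B$.

**Proposition 1.** *In every stationary regime, $\mathbb E[fu]\in H^{\gamma+2}$ and*

$$\big\|\nu^2\partial_x^7\bar u+\mathbb E[fu]\big\|_{\gamma+3}\le C. \tag{14}$$

*For each $a$, the constant is uniform over $a$-bounded regimes.*

*Proof.* For nonzero integers $k_1,\dots,k_n$, put $m(k_1,\dots,k_n)=\mathbb E[u_{k_1}\cdots u_{k_n}]$. Set $m=0$ if an argument vanishes, and $m=1$ if there are no arguments. Itô's formula and stationarity give

$$\begin{aligned}\Big(\sum_p\lambda_{k_p}\Big)m(k_1,\dots,k_n)={}&n\alpha\,m(k_1,\dots,k_n)-\sum_p\frac{ik_p}2\sum_jm(\dots,j,k_p-j,\dots)\\&+\sum_p\mathbb E\Big[f_{k_p}\prod_{q\ne p}u_{k_q}\Big]\\&+\sigma^2\sum_{p<q}|k_p|^{-2\gamma}\,\mathbf 1_{k_p+k_q=0}\;m\big((k_r)_{r\ne p,q}\big).\end{aligned} \tag{15}$$

In the second term on the right, the pair $j,k_p-j$ replaces $k_p$. Define

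$$A_n(k)=\sum_{k_1+\dots+k_n=k}|m(k_1,\dots,k_n)|,\qquad D_n(k)=\sum_{k_1+\dots+k_n=k}\big|\mathbb E[f_{k_1}u_{k_2}\cdots u_{k_n}]\big|,$$

with $A_0(k)=\mathbf 1_{k=0}$ and $A_{-1}=0$.

*A first bound.* Let $p>1$. By Hölder's inequality, the $\ell^p$ norm of $\langle k\rangle^{\gamma+1}u_k$ is at most $C\|u\|_s$ for some $s<\gamma+3/2$. By Lemma 3 it has all moments, and the same is true for $f$. Now use $\langle k_1+\dots+k_n\rangle\le n\prod_q\langle k_q\rangle$ and Young's convolution inequality with $p=2n/(2n-1)$. This gives

$$A_n,\ D_n\in\ell^2_{\gamma+1}\qquad\text{for all }n.$$

*Improving the bound.* Suppose that $k_1+\dots+k_n=k$, and let $K=\max_q|k_q|$. Then $K\ge\langle k\rangle/n$ and $\sum_q\lambda_{k_q}\ge cK^4$. Also, since $\gamma\ge-1$,

$$\sum_{j\ne0}\frac{|j|^{-2\gamma}}{\max(|j|,\langle k\rangle)^4}\le\frac C{\langle k\rangle}.$$

Dividing (15) by $\sum_q\lambda_{k_q}$ and summing, we obtain

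$$A_n\le C_n\Big(\langle k\rangle^{-4}A_n+\langle k\rangle^{-3}A_{n+1}+\langle k\rangle^{-4}D_n+\langle k\rangle^{-1}A_{n-2}\Big).$$

The term containing $D_n$ lies in $\ell^2_{\gamma+5}$, and every other term gains at least one power of $\langle k\rangle$. Three applications give $A_n\in\ell^2_{\gamma+4}$ for all $n$.

*The second moment.* Let $R=\mathbb E[u^2]$. For $k\ne0$, equation (15) with $n=2$ gives

$$R_k=\sum_j\frac{2\,\mathbb E[f_ju_{k-j}]}{\lambda_j+\lambda_{k-j}}+O\big(|k|^{-3}A_3(k)+|k|^{-4}A_2(k)\big).$$

The error lies in $\ell^2_{\gamma+7}$. In the main term we use

$$\Big|\frac1{\lambda_j+\lambda_{k-j}}-\frac1{\nu k^4}\Big|\le\frac{C\langle j\rangle^4}{|k|^5}.$$

By (10), the sequence $k\mapsto\sum_j\langle j\rangle^4|\mathbb E[f_ju_{k-j}]|$ has $\ell^2_{\gamma+2}$ norm at most

$$C\sum_j\langle j\rangle^{\gamma+6}(\mathbb E|f_j|^2)^{1/2}.$$

This is finite because the actuators are smooth. Hence $\mathbb E[fu]\in H^{\gamma+2}$ and

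$$\nu\partial_x^4R-2\,\mathbb E[fu]\in H^{\gamma+3}. \tag{16}$$

In particular $R\in H^{\gamma+6}$.

*The first moment.* Averaging (1) gives

$$\nu\bar u_{xxxx}+\bar u_{xx}+\tfrac12R_x=\mathbb Ef. \tag{17}$$

It follows that $\bar u\in H^{\gamma+9}$. Apply $\nu\partial_x^3$ to (17) and use (16) to obtain (14). All the bounds involve only moments of $\|f\|$ and finitely many of the constants in Lemma 3, which proves the uniformity. ∎

This proves Theorem 1(a).

**Remark 1.** If $\sigma=0$, then $w=0$ and Lemma 2(b) holds for every $s$, so every stationary mean shape is $C^\infty$. If $\sigma>0$ but the control is independent of the noise, then $\mathbb E[fu]=\mathbb E[fv]\in H^{\gamma+4}$, and (14) gives $\bar u\in H^{10+\gamma}$. Both noise and feedback are therefore needed to fill $\dot H^{9+\gamma}$.

### 4.2. Controlling the low modes

In Sections 4.2–4.4, a shape is called *attainable* if it is the mean shape of a bounded stationary regime with controls in $\mathcal B_1$. The attainable shapes form a convex set.

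We begin with a stochastic version of the Agrachev–Sarychev construction [1, 8, 16, 18].

**Lemma 6.** *Let $\phi\in H$, and let $g$ be a zero-average trigonometric polynomial. There is a bounded $\mathcal B_1$-valued control on $[0,1]$, adapted to the noise, such that the solution starting from $\phi$ satisfies*

$$\mathbb E\Big\|\int_0^1v\,dt-g\Big\|^2+\mathbb E\|v(1)\|^2<1. \tag{18}$$

*Proof.* Let $p(t)=\chi_0(t)e^{-tM}\phi+\chi_1(t)g$. Here $\chi_0$ is smooth, with $\chi_0(0)=1$, $\chi_0(1)=0$ and $\|\phi\|\int_0^1|\chi_0|<1$. The function $\chi_1\in C_c^\infty(0,1)$ has integral one. The adapted force

$$f=p_t+Mp-\mathcal N(p+w)$$

produces $v=p$, which satisfies (18). Since $p\in L^\infty H\cap L^2H^2\subset L^4((0,1)\times\mathbb T)$, the norm of $f$ in $L^2(0,1;H^{-1})$ has all moments.

We now make finitely many approximations. In each, Lemma 1 gives almost sure convergence of the two norms in (18), and (7) gives an integrable dominating function. The strict inequality (18) is therefore preserved.

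First replace $f$ by $\mathbf 1_{\|f(t)\|_{-1}\le n}P_nf$ with $n$ large. This is a bounded control in $\mathcal B_n$. It remains to pass from $\mathcal B_{n+1}$ to $\mathcal B_n$ for each $n\ge1$.

Let $f$ be a bounded $\mathcal B_{n+1}$-valued control satisfying (18). Mollify it in time using only past values, and cut it off near the endpoints. We may then assume that $f_t$ is bounded and that $f$ vanishes outside a fixed compact subinterval of $(0,1)$. Take $\chi\in C_c^\infty(0,1)$ equal to one on that subinterval, and set

$$Z=\chi(t)e^{-ix}+\frac{2if_{n+1}(t)}{n+1}e^{inx},\qquad\zeta^N=\sqrt2\,\operatorname{Re}\big(e^{iNt}Z\big)\in\mathcal B_n.$$

A direct calculation gives $-\frac12\partial_x|Z|^2=f-P_nf$.

Apply the control $P_nf+\zeta^N_t+M\zeta^N$, which is adapted, $\mathcal B_n$-valued and bounded for each $N$. If $v^N$ is the resulting remainder, then $v^N-\zeta^N$ solves (5) with $z^N=w+\zeta^N$ and force $P_nf$. The $\zeta^N$ are bounded by a constant independent of $N$, and as $N\to\infty$,

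$$z^N\rightharpoonup w,\qquad(z^N)^2\rightharpoonup w^2+|Z|^2.$$

By Lemma 1, $v^N-\zeta^N$ converges to the remainder produced by $f$. Finally, $\zeta^N$ vanishes at $t=0$ and $t=1$, and $\int_0^1\zeta^Ndt\to0$. So (18) holds for large $N$. ∎

**Proposition 2.** *Every zero-average trigonometric polynomial is attainable.*

*Proof.* We first show that, for each $k\ge1$, the coefficient $|\bar u_k|$ is unbounded over attainable shapes.

Let $C_1$ be the constant of Lemma 2(a) for $p=1$ and $a=0$. Put $C_2=2+2\mathbb E\|w(1)\|^2$ and $C_3=4C_1+2C_2$. By Chebyshev's inequality and Lemma 2(b), there is a closed ball $\mathcal K$ of $\dot H^{1/3}$ such that every uncontrolled solution with $\mathbb E\|u(0)\|^2\le C_3$ has $\mathbb P(u(1)\in\mathcal K)\ge\frac12$. This ball is compact in $H$.

Now fix $g$. For a fixed control, (18) is an open condition on $\phi$, by Lemma 1 and (7). Finitely many controls from Lemma 6 therefore serve all $\phi\in\mathcal K$, according to a Borel partition of $\mathcal K$. Use the following rule on $[0,2]$, and repeat it with period two:

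- If $u(0)\in\mathcal K$, apply the corresponding control on $[0,1]$ and no control on $[1,2]$.
- If $u(0)\notin\mathcal K$, apply no control.

By Lemma 4, the chain $u(2j)$ has an invariant law with all moments. Starting from this law, we have

$$\mathbb E\|u(1)\|^2\le\tfrac12\mathbb E\|u(0)\|^2+C_1+C_2,\qquad\mathbb E\|u(0)\|^2=\mathbb E\|u(2)\|^2\le\tfrac12\mathbb E\|u(1)\|^2+C_1.$$

Both moments are thus at most $C_3$, whatever $g$ is. Consequently $\mathbb P(u(0)\in\mathcal K)=\mathbb P(u(2)\in\mathcal K)\ge\frac12$. Use (18) on the controlled interval and Lemma 2(a) on the uncontrolled ones. This gives

$$\Big\|\int_0^2\mathbb Eu\,dt-\mathbb P(u(0)\in\mathcal K)\,g\Big\|\le C,$$

with $C$ independent of $g$.

Shifting time by an independent uniform variable on $[0,2]$ produces a bounded stationary regime with mean shape $\frac12\int_0^2\mathbb Eu\,dt$. Taking for $g$ a large multiple of $\cos kx$ proves the unboundedness.

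Next, translate such a regime by a random angle with density

$$\frac1{2\pi}\big(1+\beta\cos(k\theta-\theta_0)\big),\qquad0\le\beta\le1.$$

The new mean shape contains only the modes $\pm k$, and its $k$-th coefficient is $\frac\beta2e^{-i\theta_0}\bar u_k$. Hence every shape supported on the modes $\pm k$ is attainable. Every zero-average trigonometric polynomial is a finite convex combination of such shapes. ∎

### 4.3. Controlling the high modes

The next step prescribes infinitely many modes at once, with a force of fixed size.

**Proposition 3.** *There are $\delta>0$ and $N\ge1$ with the following property. For every $g\in Q_N\dot H^{9+\gamma}$ with $\|g\|_{9+\gamma}\le\delta$, some $1$-bounded stationary regime with controls in $\mathcal B_1$ has $Q_N\bar u=g/2$.*

*Proof.* Suppose first that $g$ is also a trigonometric polynomial. Put

$$G=-\nu^2\partial_x^7g,\qquad G^1=G\cos x,\qquad G^2=G\sin x.$$

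The functions $G^j$ contain only modes $|k|\ge N$. Define real linear functionals $L_j$ and numbers $\rho_j\ge0$ by

$$L_j(u)=\sum_{k\ne0}\frac{\overline{G^j_k}\,u_k}{S_k},\qquad\rho_j^2=\sum_{k\ne0}\frac{|G^j_k|^2}{S_k}\le C\delta^2.$$

Then $L_j(w)$ is a centred Gaussian with variance $\rho_j^2$, and $\mathbb E[L_j(w)w]=G^j$.

Let $\kappa=1/\mathbb E[X\tanh X]$, where $X$ is a standard normal variable. Consider the feedback

$$F(u)=F^1(u)\cos x+F^2(u)\sin x,\qquad F^j(u)=\kappa\rho_j\tanh\big(L_j(u)/\rho_j\big), \tag{19}$$

with $F^j=0$ if $\rho_j=0$. Fix $\delta$, independently of $N$, so small that $\|F\|\le1$. Gaussian regression gives

$$\mathbb E[F^j(w)w]=G^j.$$

In the stationary regime of (19) we can therefore write

$$\mathbb E[F^j(u)u]=G^j+\mathbb E\big[(F^j(u)-F^j(w))w\big]+\mathbb E[F^j(u)v].$$

By (9),

$$|F^j(u)-F^j(w)|\le\kappa|L_j(v)|\le C\|G^j\|_\gamma\|v\|_{\gamma+4}\le CN^{-2}\|v\|_{\gamma+4}.$$

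By Lemma 3, the second term in the decomposition is $O(N^{-2})$ in $H^{\gamma+2}$, and the third is $O(1)$ in $H^{\gamma+4}$. Since $G^1\cos x+G^2\sin x=G$, Proposition 1 yields

$$\|Q_N\bar u-g\|_{9+\gamma}\le C/N.$$

The constant is independent of $N$ and $g$, because all these regimes are $1$-bounded. Fix $N$ with $C/N\le\delta/4$.

A general $g$ in the ball lies within $\delta/4$ of one of its Fourier truncations. So each such $g$ has an associated $1$-bounded regime whose mean shape $\bar u[g]$ satisfies

$$\|Q_N\bar u[g]-g\|_{9+\gamma}\le\delta/2.$$

We remove the error by the iteration familiar from the open mapping theorem. Set

$$g^{(0)}=g,\qquad g^{(n+1)}=2\big(g^{(n)}-Q_N\bar u[g^{(n)}]\big).$$

All the $g^{(n)}$ stay in the ball. Choose the regime associated with $g^{(n)}$ with probability $2^{-n-1}$. The mixture is $1$-bounded, and its mean shape satisfies

$$Q_N\bar u=\sum_{n\ge0}2^{-n-1}\Big(g^{(n)}-\tfrac12g^{(n+1)}\Big)=\frac g2.\qquad∎$$

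### 4.4. Proof of Theorem 1(b)

Let $\bar u\in\dot H^{9+\gamma}$. Choose $N'\ge N$ so that $g=4Q_{N'}\bar u$ has $\|g\|_{9+\gamma}\le\delta$. Proposition 3 provides an attainable shape $y$ with $Q_Ny=2Q_{N'}\bar u$. Then $2\bar u-y$ is a trigonometric polynomial, so it is attainable by Proposition 2. By convexity,

$$\bar u=\tfrac12y+\tfrac12(2\bar u-y)$$

is attainable.

Next consider the squared roughness of the bounded regimes with controls in $\mathcal B_1$ and mean shape $\bar u$. By mixing, its values form an interval. This interval is unbounded. Indeed, the shapes $\bar u\pm A\cos x$ are attainable for every $A$, and their equal mixture has mean $\bar u$ and squared roughness at least $A^2/2$. Let $r_*^2$ be the lower endpoint of the interval.

For $r_d>r_*$, take a bounded regime with mean shape $\bar u$ and roughness $r_d$. Lemma 5 gives a bounded feedback $F:H\to\mathcal B_1$ whose invariant measure is the one-time law of this regime. Apply the continuous-time form of (11) to $\|u-\bar u\|^2$ and to the observables $(u,\psi)$ with $\|\psi\|\le1$. This gives (4).

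The same argument works when roughness is measured in $\|\cdot\|_{-1}$. For equation (3), apply both parts of the theorem to $u=-h_x$, whose noise exponent is $\gamma-1$. The map $-\partial_x$ is a bijection of $\mathcal B_1$. It is also an isometry from $\dot H^{9+\gamma}$ onto $\dot H^{8+\gamma}$ and from $\dot H^0$ onto $\dot H^{-1}$. This proves the statement for the KPZ nonlinearity. ∎

**Remark 2.** The lower bound on $r_d$ cannot be dropped. For (1) with $\mathcal B=\mathcal B_l$, integrating (17) gives

$$\operatorname{Var}u(x)=p(x)-\Phi(x),\qquad\Phi=2\nu\bar u_{xxx}+2\bar u_x+\bar u^2,$$

where $p$ is a trigonometric polynomial of degree at most $l$. Thus $r_d^2$ is at least the error, in the normalized $L^1$ norm, of the best approximation of $\Phi$ from above by such polynomials. That error is positive unless $\Phi$ is itself such a polynomial.

### 4.5. Proof of Theorem 2

Let $k>l$ and put $X_\theta(u)=P_l\big(u\cos(kx-\theta)\big)$. All errors below are uniform in $\theta$ and over $a$-bounded regimes. By Proposition 1,

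$$\nu^2k^7|\bar u_k|=|\mathbb E(fu)_k|+O(k^{-3-\gamma})=\max_\theta\mathbb E\big(f,X_\theta(u)\big)+O(k^{-3-\gamma}). \tag{20}$$

We have $\mathbb E(f,X_\theta(u))\le a\,\mathbb E\|X_\theta(u)\|$. Equality holds at $\theta=0$ for the feedback in the theorem. By Lemma 3,

$$\mathbb E\|X_\theta(u)\|=\mathbb E\|X_\theta(w)\|+O(k^{-4-\gamma}).$$

For $1\le j\le l$, the $j$-th coefficient of $X_\theta(w)$ is $\frac12(e^{-i\theta}w_{j-k}+e^{i\theta}w_{j+k})$. These coefficients are independent circular Gaussians with variances $(S_{k-j}+S_{k+j})/4\sim S_k/2$. Hence, with $\chi^2_{2l}$ a chi-squared variable with $2l$ degrees of freedom,

$$\mathbb E\|X_\theta(w)\|\sim\sqrt{S_k/2}\;\mathbb E\sqrt{\chi^2_{2l}}=\sqrt{S_k}\,\frac{\Gamma(l+\frac12)}{\Gamma(l)}.$$

Inserting this and (9) into (20) proves both assertions. ∎

## 5. A single actuator

The proof of Proposition 3 used the identity $\cos^2x+\sin^2x=1$ to distribute $G$ between the two actuators. We now show that a common zero of the actuators is an obstruction for every control strategy.

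*Proof of Theorem 3.* Let $b_1,\dots,b_m$ be a basis of $\mathcal B$, and put $s=\gamma+2$. By (10) and (14), the seventh derivative of every mean shape lies in the range of the bounded operator

$$\mathcal T:H^{s+1}\times(H^s)^m\to H^s,\qquad\mathcal T(G^0,\dots,G^m)=G^0+\sum_{j=1}^mb_jG^j.$$

This range also contains the constants. If the mean shapes spanned $\dot H^{9+\gamma}$, then $\mathcal T$ would be onto. The open mapping theorem and duality would give

$$\|\varphi\|_{-s}\le C\Big(\|\varphi\|_{-s-1}+\sum_j\|b_j\varphi\|_{-s}\Big)$$

for all smooth $\varphi$, real or complex.

Take $\varphi=\chi e^{inx}$ with $\chi$ smooth, multiply by $n^s$, and let $n\to\infty$. Since $n^s\|\chi e^{inx}\|_{-s}\to\|\chi\|$, we obtain

$$\|\chi\|\le C\sum_j\|b_j\chi\|.$$

This fails for nonzero $\chi$ supported close enough to the common zero of the $b_j$. Finally, a continuous real function of zero average has a zero, which covers the case $\dim\mathcal B=1$. ∎

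## 6. Conclusions

For noise with amplitudes $|k|^{-\gamma}$, bounded feedback through two periodic actuators can hold the sKS surface about any mean shape in $\dot H^{9+\gamma}$, and about no other. Any sufficiently large roughness can be prescribed at the same time. The shapes need not be steady states, and the number of actuators does not depend on the number of unstable modes. Oscillating controls set finitely many Fourier coefficients of the mean, and correlations between the force and the noise set the rest.

The feedback of Theorem 2 is explicit. That of Theorem 1 is a conditional expectation which uses the whole state, and we have no quantitative upper bound on its size, on its convergence time or on $r_*$. The exact value of $r_*$ remains open. So does the description of the shapes attainable with linear feedback, or with the point actuators of [10].
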